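# The Limits of the Prior LASSO: Exact Prediction Error and a Comparison with the Weighted LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

The prior LASSO (pLASSO) of Jiang, He and Zhang (2016) converts a list of candidate variables into predicted responses and penalizes departures from those predictions. We study how much it can gain when, as they propose, the predictions are computed from the current data. Consider linear regression with independent Gaussian predictors and errors, $s$ relevant variables, $\log n\ll\log p\ll n/s$, and a list of about $\rho n$ variables with $0<\rho<1$. We determine the smallest prediction error of pLASSO over all tuning parameters, up to $o(s\log p/n)$, for coefficients of arbitrary size. For strong signals there is a phase transition: pLASSO improves on LASSO to this order if and only if the fraction $\pi$ of relevant variables on the list exceeds $1-\sqrt{1-\rho}$. A LASSO with two penalty levels removes the full fraction $\pi$ of the error. For arbitrary designs and canonical generalized linear models, this weighted LASSO is at least as accurate as pLASSO, in a Kullback–Leibler loss, on every data set where neither stage of pLASSO misses a true sign. The sign condition cannot be dropped. On a specially constructed design, pLASSO with an empty list has error $O(\log n/n)$, while LASSO is inconsistent under every tuning.

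**Keywords:** Lower bound; Phase transition; Prior information; Self-distillation; Weighted LASSO

## 1 INTRODUCTION

A genetic association study rarely starts from nothing. Earlier studies usually supply a list of candidate markers, some of which affect the trait and many of which do not. When the number of markers $p$ is far larger than the sample size $n$, such a list can be valuable even if most of it is wrong. Its value depends, however, on how it enters the analysis.

One option is to penalize the listed variables less than the others (Bergersen et al., 2011; Khajehnejad et al., 2011). Jiang, He and Zhang (2016), hereafter JHZ, proposed to modify the loss instead. Their prior LASSO (pLASSO) first fits the data with the listed variables unpenalized, and then applies LASSO to a mixture of the observed and fitted responses. Their oracle inequalities indicate that a good list reduces the error to a fraction of that of LASSO. Being upper bounds, they do not say which fractions are attainable. JHZ also asked whether prior information should be placed in both the loss and the penalty. The method continues to be extended (Xu et al., 2026).

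Sharp results are available for a single LASSO fit. They include exact Gaussian asymptotics (Bayati and Montanari, 2012; Su and Candès, 2016) and lower bounds for general designs (Bellec, 2018; van de Geer, 2018). They do not cover the second stage of pLASSO, whose response depends on the entire design through the first stage. For a related two-stage LASSO, Okajima and Obuchi (2024) used the nonrigorous replica method and identified this dependence as the obstacle to a proof.

With an empty list, pLASSO is a form of self-distillation. Self-distillation provably improves ridge regression (Das and Sanghavi, 2023; Pareek et al., 2024; Dang et al., 2026), and Lecoiu et al. (2026) report numerical gains for LASSO.

In this paper we establish three limits on pLASSO. First, for any design and any canonical generalized linear model, we bound its loss below by that of an explicit weighted LASSO. The only correction comes from relevant variables that one of the stages misses. The bound holds for each data set and allows prior information in both the loss and the penalty.

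Second, for Gaussian designs with $p$ larger than every power of $n$, $s\log p=o(n)$, and a list whose length is a fixed fraction of $n$, we find the best prediction error of pLASSO, including its leading constant. This is our main result. It needs no condition on the signs or sizes of the coefficients, and it yields a threshold below which an informative list is worthless to pLASSO when the signals are strong.

Finally, we construct a design on which missing a relevant variable at the first stage lets pLASSO beat every LASSO by a factor of order $n/\log n$. An unconditional comparison for all designs is therefore impossible.

## 2 PRIOR LASSO AND WEIGHTED LASSO

### 2.1 The Estimators

Let $\mathbb X$ be an $n\times p$ design with rows $\mathbf X_i^T$, and let $\mathbf Y$ be the response. The true coefficient vector $\beta_0=(\beta_{j,0})$ has support $S$ of size $s$. A canonical generalized linear model with cumulant function $b$, where $b''>0$, has loss and mean

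$$L(\beta;\mathbb X,\mathbf Y)=-\frac1n\sum_{i=1}^n[Y_i\mathbf X_i^T\beta-b(\mathbf X_i^T\beta)],\qquad \mu(\beta)=[b'(\mathbf X_i^T\beta)]_{i\le n}.$$

For weights $w_j\ge0$, the weighted LASSO estimator $\hat\beta^w$ minimizes

$$L(\beta;\mathbb X,\mathbf Y)+\sum_jw_j|\beta_j|.\tag{1}$$

Constant weights $\lambda$ give the LASSO estimator $\hat\beta^\lambda$. Throughout, an estimator is any minimizer of its criterion, and we assume that one exists.

Let $\mathcal S^p$ be the prior set, of size $m$. The prior estimator $\hat\beta^p$ minimizes (1) with $w_j=\kappa I(j\notin\mathcal S^p)$. The pLASSO estimator $\hat\beta^{\lambda,\eta}$ then minimizes

$$L(\beta;\mathbb X,\mathbf Y)+\eta L[\beta;\mathbb X,\mu(\hat\beta^p)]+\lambda\|\beta\|_1,\tag{2}$$

where $\kappa,\lambda>0$ and $\eta\ge0$. These are criteria (8) and (6) of JHZ. We compare (2) with the weighted LASSO that has the two penalty levels

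$$w_j=\frac{\lambda+\eta\kappa I(j\notin\mathcal S^p)}{1+\eta}.\tag{3}$$

### 2.2 Measures of Accuracy

The average Kullback–Leibler divergence between two models is

$$D(\beta,\beta')=\frac1n\sum_{i=1}^n[b(\mathbf X_i^T\beta')-b(\mathbf X_i^T\beta)-b'(\mathbf X_i^T\beta)\mathbf X_i^T(\beta'-\beta)].$$

We use the loss $D(\hat\beta,\beta_0)$, whereas the excess risk of JHZ is $D(\beta_0,\hat\beta)$. In linear regression, where $\mathbf Y=\mathbb X\beta_0+\varepsilon$, both equal half of the prediction error

$$\mathrm{PE}(\hat\beta)=\|\mathbb X(\hat\beta-\beta_0)\|^2/n.$$

Here $\|\cdot\|$ denotes the Euclidean norm.

## 3 A LOWER BOUND FOR ARBITRARY DESIGNS

The argument applies to any number of stages. For $l=1,\dots,T$, let $\hat\beta^{(l)}$ minimize

$$L(\beta;\mathbb X,\mathbf Y)+\sum_{i<l}\eta_{li}L[\beta;\mathbb X,\mu(\hat\beta^{(i)})]+\sum_j\lambda_{lj}|\beta_j|,\tag{4}$$

where the $\eta_{li}$ and $\lambda_{lj}$ are nonnegative and may depend on the data in any way. Define recursively

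$$w^{(l)}_j=\frac{\lambda_{lj}+\sum_{i<l}\eta_{li}w^{(i)}_j}{1+\sum_{i<l}\eta_{li}},$$

and write $\hat\beta=\hat\beta^{(T)}$ and $w=w^{(T)}$. For pLASSO, $T=2$ and $w$ is given by (3).

Call $j\in S$ *missed* if $\hat\beta_j^{(l)}\beta_{j,0}\le0$ at some stage with $\lambda_{lj}>0$. Let $\mathcal M$ be the set of missed variables.

Let $\gamma(\beta)=\mathbb X^T[\mathbf Y-\mu(\beta)]/n$. The Karush–Kuhn–Tucker (KKT) conditions for (4) are

$$\gamma_j(\hat\beta^{(l)})=\frac{\lambda_{lj}\sigma_{lj}+\sum_{i<l}\eta_{li}\gamma_j(\hat\beta^{(i)})}{1+\sum_{i<l}\eta_{li}},$$

where $|\sigma_{lj}|\le1$, and $\sigma_{lj}=\operatorname{sign}(\hat\beta_j^{(l)})$ if $\hat\beta^{(l)}_j\ne0$. Induction on $l$ gives

$$|\gamma_j(\hat\beta)|\le w_j\ \text{ for all }j,\qquad\gamma_j(\hat\beta)=w_j\operatorname{sign}(\beta_{j,0})\ \text{ for }j\in S\setminus\mathcal M.\tag{5}$$

Expanding the definition of $D$, we find

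$$D(\hat\beta,\beta_0)-D(\hat\beta^w,\beta_0)-D(\hat\beta,\hat\beta^w)=[\gamma(\hat\beta^w)-\gamma(\hat\beta)]^T(\hat\beta^w-\beta_0).\tag{6}$$

The KKT conditions for (1) give $|\gamma_j(\hat\beta^w)|\le w_j$ and $\gamma_j(\hat\beta^w)\hat\beta^w_j=w_j|\hat\beta^w_j|$. Together with (5), they imply

$$[\gamma(\hat\beta^w)-\gamma(\hat\beta)]^T\hat\beta^w\ge0,\qquad[\gamma(\hat\beta)-\gamma(\hat\beta^w)]^T\beta_0\ge-2\sum_{j\in\mathcal M}w_j|\beta_{j,0}|.$$

Substituting in (6) yields our first result.

**Theorem 1—** *For every design, every response and every procedure of the form (4),*

$$D(\hat\beta,\beta_0)\ge D(\hat\beta^w,\beta_0)+D(\hat\beta,\hat\beta^w)-2\sum_{j\in\mathcal M}w_j|\beta_{j,0}|.$$

*If no variable is missed, the weighted LASSO thus has strictly smaller loss than $\hat\beta$ unless their fitted values coincide.*

Identity (6) is the three-point identity of information geometry (Csiszár, 1975). For squared error, the comparison step is the subdifferential bound used by Oymak and Hassibi (2016). The additional observation is (5): successive stages simply accumulate their penalties.

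Under the fixed-$p$ assumptions of Theorem 4 of JHZ, both stages are consistent, so $P(\mathcal M=\emptyset)\to1$. The efficiency gain found there is therefore also available from (3), whatever the quality of the prior set. Likewise, as long as nothing is missed, placing prior information in both the loss and the penalty cannot improve on placing it in the penalty alone.

For worst-case risk in linear regression, a condition on the design replaces the condition on $\mathcal M$.

**Corollary 1:** *Consider linear regression with a fixed design, nonrandom $(\kappa,\lambda,\eta)$, and an error distribution that does not depend on $\beta_0$. Fix $S$ and let $J=S\cup\mathcal S^p$. Suppose that no $\Delta\neq0$ satisfies both $\mathbb X\Delta=0$ and $\|\Delta_{J^c}\|_1\le\|\Delta_J\|_1$. Then, with $w$ as in (3) and suprema over all $\beta_0$ with support $S$,*

$$\sup E\,\mathrm{PE}(\hat\beta^{\lambda,\eta})\ge\sup E\,\mathrm{PE}(\hat\beta^w).$$

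The assumption follows from the restricted eigenvalue condition RE$(|J|,1)$ stated in JHZ. The proofs of Corollary 1 and of the remaining theorems are in the Appendix.

## 4 EXACT PREDICTION ERROR FOR GAUSSIAN DESIGNS

Theorem 1 does not evaluate the gap between the two methods, and it says little about weak signals, which are often missed. This section resolves both points for Gaussian designs.

### 4.1 Arbitrary Signals

**Condition A:** The model is linear, and the entries of $\mathbb X$ and $\varepsilon$ are independent $N(0,1)$. The vector $\beta_0$ and the set $\mathcal S^p$ are nonrandom.

**Condition B:** As $n\to\infty$, we have $s\ge1$, $\log n=o(\log p)$, $s\log p=o(n)$ and $m/n\to\rho\in(0,1)$.

Let $S_1=S\cap\mathcal S^p$ and $S_2=S\setminus\mathcal S^p$. Put

$$\lambda_*=\sqrt{2\log p/n},\qquad z_j=|\beta_{j,0}|/\lambda_*,\qquad q=\sqrt{1-\rho},\qquad\tau_u=\sqrt{\rho+(1-u)^2q^2}.$$

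For $0\le u\le1$, define

$$H(u)=\sum_{j\in S_1}\min(z_j,\tau_u)^2+\sum_{j\in S_2}\min\{z_j,\ \tau_u+u\min(q^2z_j,q)\}^2.$$

**Theorem 2—** *Under Conditions A and B:*

a. *The best prediction error of pLASSO is*
$$\inf_{\kappa,\lambda,\eta}\mathrm{PE}(\hat\beta^{\lambda,\eta})=\lambda_*^2\Big\{\min_{0\le u\le1}H(u)+o_P(s)\Big\}.$$

b. *The best prediction error of LASSO is*
$$\inf_\lambda\mathrm{PE}(\hat\beta^\lambda)=\lambda_*^2\Big\{\sum_{j\in S}\min(z_j,1)^2+o_P(s)\Big\}.$$

c. *With weights $\xi_n\lambda_*$ on $\mathcal S^p$ and $(1+\xi_n)\lambda_*$ elsewhere, where $\xi_n\downarrow0$ slowly enough,*
$$\mathrm{PE}(\hat\beta^w)=\lambda_*^2\Big\{\sum_{j\in S_2}\min(z_j,1)^2+o_P(s)\Big\}.$$

The infima are taken after the data are seen, so the lower bound in (a) applies to cross validation and to every other tuning rule. Parts (b) and (c) are single-fit benchmarks of a familiar form, and they follow from the same proof.

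The variable $u$ plays the role of $\eta/(1+\eta)$. Fitting $m$ variables without a penalty copies a fraction $\rho$ of the noise energy into the predicted responses. The mixed response therefore has noise level $\tau_u\ge\sqrt\rho$. The second stage has only one penalty level, which must protect all $p$ variables against this noise. Listed variables are consequently shrunk by up to $\tau_u\lambda_*$, and unlisted variables are shrunk at both stages.

Jensen's inequality gives $\tau_u\ge1-uq^2$. Hence $\tau_u+u\min(q^2z,q)\ge\min(z,1)$ for all $z\geq 0$, and

$$\min_uH(u)\ge\sum_{j\in S_2}\min(z_j,1)^2+\sum_{j\in S_1}\min(z_j^2,\rho).$$

To the order considered, the weighted LASSO is thus at least as good as the best pLASSO for every signal, weak or strong.

### 4.2 A Phase Transition

Suppose that $z_j\ge\max(\sqrt2,1/q)$ on $S$ and that $|S_1|/s\to\pi$. The convex function $\tau_u+uq$ is at most $\sqrt2$ at $u=0$ and $u=1$, and hence on $[0,1]$. Therefore $H(u)/s$ converges uniformly to

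$$h(u)=\pi\tau_u^2+(1-\pi)(\tau_u+uq)^2.$$

This function is convex, with $h(0)=1$ and $h'(0)=2q(1-q-\pi)$. Writing $\Psi(\pi,\rho)=\min_{[0,1]}h$, we obtain the following.

**Corollary 2:** *Under Conditions A and B and the assumptions of this subsection, the three errors in Theorem 2, divided by $2s\log p/n$, converge in probability to $\Psi(\pi,\rho)$, $1$ and $1-\pi$, respectively. Moreover,*

$$\Psi(\pi,\rho)<1\quad\text{if and only if}\quad\pi>1-\sqrt{1-\rho}.$$

Table 1 evaluates these limits. Even when the list contains every relevant variable, pLASSO retains the fraction $\Psi(1,\rho)=\rho$ of the LASSO error. For lists of this length, no sharpening of the oracle inequalities of JHZ can remove the factor $\log p$.

**Table 1.** Limiting error relative to the best LASSO for strong signals.

| $\pi$ | $\rho$ | Best pLASSO | Weighted LASSO |
|---|---|---|---|
| 1/2 | 1/4 | 0.82 | 0.50 |
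| 1/2 | 1/2 | 0.95 | 0.50 |
| 1/2 | 3/4 | 1 | 0.50 |
| 1 | 1/2 | 0.50 | 0 |

## 5 AN EXAMPLE WITH A LARGE GAIN

The preceding results might suggest that the term involving $\mathcal M$ in Theorem 1 is an artifact of the proof. It is not. When $\mathcal S^p$ is empty, the weights (3) give an ordinary LASSO, and pLASSO can be far better than all of these.

**Theorem 3—** *Fix $\eta>0$, and consider linear regression with independent $N(0,1)$ errors and $\mathcal S^p=\emptyset$. There are constants $c,C>0$, designs with $p\le n^2$ columns of norm $\sqrt n$, vectors $\beta_0$ with $s=3$, and nonrandom $\kappa$ and $\lambda$ such that, with probability tending to one,*

$$\inf_{\lambda'>0}\mathrm{PE}(\hat\beta^{\lambda'})\ge c\qquad\text{and}\qquad\mathrm{PE}(\hat\beta^{\lambda,\eta})\le\frac{C\log n}{n}.$$

Nearly cancelling columns are a known way to make LASSO predict poorly (Dalalyan et al., 2017; Zhang et al., 2017), and our construction uses them. The new feature is that the two stages have opposite biases. The first stage omits two relevant variables and, in fitting noise, overshoots the signal. The second removes the noise and shrinks the signal back by the same amount.

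For ridge regression, Pareek et al. (2024) obtained a gain proportional to the dimension by using that many rounds of self-distillation with unrestricted weights. Here one round with any fixed positive weight suffices. The tuning depends on the signal, so the example shows what is possible and does not provide a tuning rule.

## 6 DISCUSSION

### 6.1 Summary

Routing a list of variables through predicted responses can outperform a weighted penalty only when some relevant variable is missed. On a suitable design, this exception is worth a factor of order $n/\log n$. Under Conditions A and B it gives no first-order advantage, and Theorem 2 states how much of the value of the list is lost.

### 6.2 Tuning Parameters

The proof of Theorem 2 identifies an optimal tuning. If $u<1$ minimizes or nearly minimizes $H$, one takes $\eta=u/(1-u)$, with $\kappa$ slightly above $q\lambda_*$ and $\lambda$ slightly above $(1+\eta)\tau_u\lambda_*$. For strong signals with $1-q<\pi<1$, we have $h'(0)<0<h'(1)$. The optimal $\eta$ is then positive and finite, which supports the use of an intermediate weight by JHZ.

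### 6.3 Scope

Our results concern predictions computed from the current data and mixed with nonnegative weights. Predictions from an external sample carry additional information and are not covered. We also do not treat the refitting step used in the simulations of JHZ. Theorem 2 requires $p$ to grow faster than every power of $n$, and we have not determined the constant when $p$ is polynomial in $n$.

## 7 APPENDIX

All models below are linear. We rescale by setting

$$A=\mathbb X/\sqrt n,\quad\theta=\sqrt n\beta_0,\quad k=\sqrt n\kappa,\quad t=\frac{\sqrt n\lambda}{1+\eta},\quad u=\frac\eta{1+\eta}.$$

Let $\hat\theta^p$ and $\hat\theta$ be the rescaled prior and pLASSO estimators, and put $r_1=\mathbf Y-A\hat\theta^p$. Then $\hat\theta$ minimizes $\frac12\|\mathbf Y-ur_1-Ax\|^2+t\|x\|_1$ over $x$. Denote its residual by $r_2=\mathbf Y-ur_1-A\hat\theta$. The error vector satisfies

$$e=A(\hat\theta-\theta)=\varepsilon-ur_1-r_2,\qquad\|e\|^2=n\,\mathrm{PE}(\hat\beta^{\lambda,\eta}).\tag{A.1}$$

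The fitted values at each stage are unique. We write $P_K$ for Euclidean projection onto a closed convex set $K$. It is 1-Lipschitz, and $y^TP_K(y)\ge\|P_K(y)\|^2$ when $0\in K$.

### 7.1 Proof of Corollary 1

Fix $\beta_0$ and $\varepsilon$, and run pLASSO on the response $M\mathbb X\beta_0+\varepsilon$ with $M\to\infty$. The residual $r_1$ stays bounded. Indeed, $A^Tr_1$ is bounded, and $r_1$ has the same component as $\varepsilon$ orthogonal to the columns of $A$. The response at each stage is thus $M\mathbb X\beta_0$ plus a bounded vector.

Write the solution at either stage as $M(\beta_0+\Delta)$. Comparing its criterion value with that of $M\beta_0$ gives

$$\mathbb X\Delta\to0,\qquad\|\Delta_{J^c}\|_1\le\|\Delta_J\|_1+O(1/M).$$

Hence $\Delta\to0$, since otherwise a limit point of $\Delta/\|\Delta\|$ would contradict the assumption. No variable is missed once $M$ is large.

Now subtract $(M-1)\beta_0$ from the pLASSO estimator. Relative to the response $\mathbb X\beta_0+\varepsilon$ and the target $\beta_0$, the resulting vector has unchanged residual and prediction error. It satisfies (5) with $\mathcal M=\emptyset$, which is all that the argument after (5) uses. Its error is therefore at least that of $\hat\beta^w$ at $\beta_0$. Fatou's lemma and a supremum over $\beta_0$ finish the proof.

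### 7.2 Proof of Theorem 2

Set

$$\ell=\sqrt{2\log p},\qquad R=\sqrt n/\ell,\qquad\omega=\sqrt s\,\ell,\qquad N=(S\cup\mathcal S^p)^c.$$

Condition B gives $\sqrt{s\log n}=o(\omega)$ and $\omega=o(\sqrt n)$.

Let $\Pi$ be the projection onto the span of $A_{\mathcal S^p}$, and let $Q=I-\Pi$. Let $U$ be the span of $\varepsilon$ and the columns of $A_S$, and put $V=\Pi U\oplus QU$. Then $U\subset V$, and $P_V$ commutes with $Q$. Finally, define

$$G=Q[\varepsilon,\ \sqrt nA_{S_2}],\qquad K=\{y:Qy=y,\ \|A_N^Ty\|_\infty\le1\}.$$

We work on the event of Lemma 1 in Section 7.4. The symbols $O$ and $o$ denote deterministic bounds, and for vectors they refer to the Euclidean norm. In Steps 1–4 they are uniform in $(k,t,u)$. Since $H(0)\le s$, those steps need only consider tuning parameters with $\|e\|\le2\omega$. For these, Lemma 1(c) gives

$$\Delta:=\hat\theta-\theta=O(\omega).$$

#### 7.2.1 Step 1: The prior estimator

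Put $\delta=\theta_{S_2}-\hat\theta^p_{S_2}$, $c=(1,\delta^T/\sqrt n)^T$ and $\nu=1+\|r_1\|/\sqrt n$. Eliminating the unpenalized variables leaves a LASSO with design $QA_{(\mathcal S^p)^c}$, whose error vector is $Q\varepsilon-r_1$. By Lemma 1(c),

$$\|\delta\|+\|\hat\theta^p_N\|=O(\nu\sqrt n).\tag{A.2}$$

The vector $f_1=QA_N\hat\theta^p_N$ equals $Gc-r_1$. The KKT conditions give $r_1\in kK$ and $r_1^Tf_1=k\|\hat\theta_N^p\|_1$, so $r_1=P_{kK}(Gc)$. Define

$$\psi=\frac{c^TG^Tr_1}{n\|c\|^2}\in[0,\ q^2+o(1)],\qquad g=A_S^Tr_1.$$

Note that $g_{S_1}=0$. Applying Lemma 1(e) to $c/k$ and using (A.2), we obtain

$$\varepsilon^Tr_1=n\psi+o(\nu n),\qquad g_{S_2}=\psi\delta+o(\nu\omega).\tag{A.3}$$

For $j\in S_2$, the KKT conditions and $\psi\ge0$ imply that $g_j$ is the truncation of $g_j+\psi\hat\theta^p_j$ to $[-k,k]$. Truncation is 1-Lipschitz, so (A.3) yields

$$ug=[\operatorname{sign}(\theta_j)\alpha_j]_{j\in S}+o(u\nu\omega),\qquad\alpha_j=u\min(\psi|\theta_j|,k)\,I(j\in S_2).\tag{A.4}$$

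For large $n$, we have $0\le\alpha_j\le|\theta_j|$.

We also need $r_1$ to be close to $V$. We have $\|f_1\|=O(\nu\sqrt n)$ and $\|P_Vf_1\|\le\|P_VA_N\hat\theta^p_N\|$. Parts (b) and (d) of Lemma 1 therefore give

$$r_1^Tf_1=k\|\hat\theta^p_N\|_1\ge\|r_1\|\,\|P_Vf_1\|-o(\nu^2n).$$

Since $r_1+f_1\in V$, we also have $r_1^Tf_1\le\|r_1\|\,\|P_Vf_1\|-\|P_{V^\perp}r_1\|^2$. Hence

$$P_{V^\perp}r_1=o(\nu\sqrt n).\tag{A.5}$$

#### 7.2.2 Step 2: Constraints on the tuning parameters

We first show that $u\nu$ is bounded. By (A.1),

$$A_S^Tr_2+ug=A_S^T(\varepsilon-e)=O(\omega).\tag{A.6}$$

If $\hat\theta_j\theta_j>0$, the $j$th entry of $A_S^Tr_2$ has the sign of $\theta_j$. By (A.4) and (A.6), the norm of $\alpha$ over these coordinates is $O\{(1+u\nu)\omega\}$. On the other coordinates, $\alpha_j\le|\theta_j|\le|\Delta_j|$. It follows that $u\|g\|=O\{(1+u\nu)\omega\}$.

Next, $\|r_1\|^2\le r_1^TGc=\varepsilon^Tr_1+g_{S_2}^T\delta$. With (A.2), this gives $\nu=O(1+\|g\|/\sqrt n)$. Therefore $u\nu\le O(1)+o(u\nu)$, and

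$$u\nu=O(1),\qquad A_S^Tr_2=O(\omega).\tag{A.7}$$

Let $v=\min(u\psi/q^2,1)$. By (A.3), the component of $ur_1$ in the direction of $Q\varepsilon$ is $\{vq+o(1)\}\sqrt n$. Since $\Pi r_1=0$, equation (A.1) implies

$$u\|r_1\|\ge\{vq-o(1)\}\sqrt n,\qquad\|r_2\|\ge\{\tau_v-o(1)\}\sqrt n.\tag{A.8}$$

Lemma 1(b) and the KKT conditions now give

$$uk\ge\{vq-o(1)\}\ell,\qquad t\ge\{\tau_v-o(1)\}\ell.\tag{A.9}$$

#### 7.2.3 Step 3: Irrelevant variables cannot fit the signal

Let $f=A_{S^c}\hat\theta_{S^c}=e-A_S\Delta_S$, which is $O(\omega)$. We show that $A_S^Tf=o(\omega)$.

Put $y=r_2/\|r_2\|$. Since $\tau_v\ge\sqrt\rho$, relations (A.1), (A.5), (A.7) and (A.8) give $P_{V^\perp}y=o(1)$ and $A_S^Ty=o(1)$. The KKT conditions give $r_2^Tf=t\|\hat\theta_{S^c}\|_1$. By parts (b) and (d) of Lemma 1,

$$y^TP_Vf=y^Tf+o(\omega)\ge\|P_Vf\|-o(\omega).$$

Consequently,

$$\big\|P_Vf-\|P_Vf\|\,y\big\|^2=2\|P_Vf\|\,(\|P_Vf\|-y^TP_Vf)=o(\omega^2).$$

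Thus $A_S^Tf=A_S^TP_Vf=\|P_Vf\|A_S^Ty+o(\omega)=o(\omega)$.

#### 7.2.4 Step 4: The lower bound

Step 3 and Lemma 1(a) give $A_S^Te=\Delta_S+o(\omega)$. Hence $\|e\|\ge\|\Delta_S\|-o(\omega)$, and (A.6) becomes

$$\hat\theta_S+A_S^Tr_2=\theta_S-ug+o(\omega).$$

By the KKT conditions, soft thresholding the left side at level $t$ returns $\hat\theta_S$. Soft thresholding is 1-Lipschitz, so (A.4) implies

$$\|\Delta_S\|=\Big\{\sum_{j\in S}\min(|\theta_j|,\ t+\alpha_j)^2\Big\}^{1/2}+o(\omega).\tag{A.10}$$

For $j\in S_2$, (A.9) and $u\psi\ge vq^2$ give $\alpha_j\ge\ell\{v\min(q^2z_j,q)-o(1)\}$. Using the bound on $t$ in (A.9) as well, we conclude that

$$\|e\|\ge\ell\sqrt{H(v)}-o(\omega).$$

This proves the lower bound in (a). LASSO is the case $u=v=0$, which proves the lower bound in (b).

#### 7.2.5 Step 5: The bound is attained

Fix $\xi>0$ and any nonrandom sequence $u\in[0,1)$. Take $k=(1+\xi)q\ell$ and $t=(1+\xi)\tau_u\ell$. We first run both stages without the columns in $N$, keeping the same notation.

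At the first stage, $g_{S_2}=A_{S_2}^TQ\varepsilon+A_{S_2}^TQA_{S_2}\delta$ and $\|g\|\le k\sqrt s$. Lemma 1(a) gives

$$\delta=O(\omega),\qquad g_{S_2}=q^2\delta+o(\omega),\qquad r_1=Q\varepsilon+O(\omega).$$

Thus (A.4) holds with $\psi=q^2$.

At the second stage, $\|A_{\mathcal S^p}^T(\varepsilon-ur_1)\|_\infty=o(\ell)$. The KKT conditions give $f^Te\le-(t/2)\|\hat\theta_{S^c}\|_1$ and $A_S^Te=O(\omega)$. Hence

$$\|e\|^2+(t/2)\|\hat\theta_{S^c}\|_1\le O(\omega)\|\Delta_S\|.$$

It follows that $\|\Delta\|_1=O(\sqrt s)\|\Delta\|$, and then $\Delta=O(\omega)$ by Lemma 1(c). Lemma 1(d) now gives $A_S^Tf=o(\omega)$. Since $f^Te\le0$, we have $\|f\|^2\le-f^TA_S\Delta_S=o(\omega^2)$. Thus $\|e\|=\|\Delta_S\|+o(\omega)$, and (A.10) holds as before. We obtain

$$\|e\|\le(1+\xi)\ell\sqrt{H(u)}+o(\omega).$$

The two residuals have norms $\{q+o(1)\}\sqrt n$ and $\{\tau_u+o(1)\}\sqrt n$, and both are independent of $A_N$. A Gaussian union bound gives $\|A_N^Tr_i\|_\infty\le\|r_i\|/R$ for $i=1,2$ with probability tending to one. These bounds are below $k$ and $t$, respectively, so the restricted solutions also solve the full problems. Choosing $u$ to nearly minimize $H$, or $u=0$, and letting $\xi\downarrow0$ completes (a) and (b).

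For (c), repeat the second-stage argument with $u=0$, penalty $\xi\ell$ on $\mathcal S^p$, and penalty $(1+\xi)\ell$ elsewhere. The residual has norm $\{1+o(1)\}\sqrt n$, so the columns in $N$ again stay out. We have $\|e\|=\|\Delta_S\|+o(\omega)$, and (A.10) holds with $t+\alpha_j$ replaced by the penalty on coordinate $j$. Letting $\xi\downarrow0$ slowly proves (c).

### 7.3 Proof of Theorem 3

Apart from the rescaling at the start of the Appendix, notation in this proof is local.

#### 7.3.1 Step 1: The design

Let $h=\lceil\log_2n\rceil$, and let $d$ be the largest multiple of $h$ not exceeding $n-3$. All columns vanish outside $d+3$ coordinates, and we ignore the remaining coordinates. Write a vector as $(x_0,x_1,x_2,v)$ with $v\in\mathbb R^d$, and let $\mathbf i_0,\mathbf i_1,\mathbf i_2$ be the first three basis vectors. Split the last $d$ coordinates into blocks $B$ of size $h$, and put $|v|_*=\max_B\|v_B\|_1/h$.

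Set $F=1+600/u$ and $T=\sqrt{16F+12}$. Let $\mathcal W$ consist of the vectors

$$w_\pm=T(F\sqrt{h/d}\,\mathbf i_1\pm\mathbf i_2),\qquad w_\sigma=T(\sqrt{h/d}\,\mathbf i_1+\sigma/\sqrt h),$$

where $\sigma$ ranges over all vectors with entries $\pm1$ on one block and zero elsewhere. For large $n$, their norms lie in $[T,2T]$. The columns of $A$ are $\mathbf i_0$ and the unit vectors

$$a(w)=\frac{(\|w\|^2-1)\mathbf i_0+2w}{\|w\|^2+1},\qquad w\in\mathcal W.$$

There are $3+2^hd/h\le n^2$ columns. The mean response is $n\mathbf i_0+(\sqrt d/400)\mathbf i_1$, which is a positive combination of $\mathbf i_0$, $a(w_+)$ and $a(w_-)$.

With probability tending to one,

$$\max_{i\le2}|\varepsilon_i|\le\sqrt h/8,\quad\|\varepsilon\|^2=d+o(d),\quad\|\varepsilon_v\|_1\ge3d/4,\quad|\varepsilon_v|_*\le3.$$

The last bound follows from $P(\|\varepsilon_B\|_1>3h)\le2^he^{-9h/2}$. We work on this event.

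#### 7.3.2 Step 2: Reduction to a projection

Write a penalty level as $t=T\sqrt h\,\zeta$. The constraints $w^Tr\le t$, $w\in\mathcal W$, define the set

$$C_\zeta=\{(0,x_1,x_2,v):\ Fx_1/\sqrt d+|x_2|/\sqrt h\le\zeta,\ \ x_1/\sqrt d+|v|_*\le\zeta\}.$$

Projection onto $C_\zeta$ moves $x_2$ and each entry of $v$ toward zero without crossing it.

Consider a response $y=y_0\mathbf i_0+y'$, with $y'\perp\mathbf i_0$, such that

$$y_0\ge n/2,\qquad\|y'\|\le4\sqrt d,\qquad|y_2|\le\sqrt h,\qquad|y_v|_*\le3.$$

We claim that, for $\zeta\ge1/4$ and $t\le n/4$, its LASSO residual is $t\mathbf i_0+r$, where $r=P_{C_\zeta}(y')$.

Write $y'-r=\sum_w\nu_ww$, where $\nu_w\ge0$ and $\nu_w=0$ unless $w^Tr=t$. Then

$$\sum_w\nu_w=(y'-r)^Tr/t=o(n).\tag{A.11}$$

Hence $y-t\mathbf i_0-r$ is a nonnegative combination of $\mathbf i_0$ and those $a(w)$ with $w^Tr=t$. All these columns have inner product $t$ with $t\mathbf i_0+r$.

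For any $w$, the condition $|a(w)^T(t\mathbf i_0+r)|\le t$ is equivalent to $-t\|w\|^2\le w^Tr\le t$. The upper inequality holds because $r\in C_\zeta$. The lower one holds because $|w^Tr|\le T\sqrt h(4F+3)\le tT^2$. The KKT conditions are satisfied, which proves the claim.

#### 7.3.3 Step 3: The two stages of pLASSO

Take $k=T\sqrt h/4$, so that the first stage has $\zeta=1/4$. Define

$$\Phi(z)=d^{-1}\min_{|v|_*\le z}\|\varepsilon_v-v\|^2.$$

This function is convex, with $\Phi(3)=0$ and $\Phi(1/2)\ge1/16$. Its slope on $[0,1/2]$ is therefore at most $-1/40$.

Fix $x=x_1/\sqrt d$ in the projection of $\mathbf Y'$ onto $C_{1/4}$, and minimize over the other coordinates. The squared distance divided by $d$ becomes

$$\{1/400+o(1)-x\}^2+\Phi(1/4-x)+\text{a nondecreasing function of }x.$$

For feasible $x\ge-1/200$, its slope is at least $-1/50+1/40>0$. The projection thus has $-2\sqrt d\le x_1\le-\sqrt d/200$.

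The coordinate $x_1$ is a 1-Lipschitz function of $\varepsilon$. Write its median as $-\alpha\sqrt d$, so that $1/200\le\alpha\le2$ for large $n$. By Gaussian concentration, $|x_1+\alpha\sqrt d|\le\sqrt h$ with probability tending to one.

The second-stage response $y=\mathbf Y-ur_1$ satisfies the conditions of Step 2, and

$$y_1=(1/400+u\alpha)\sqrt d+O(\sqrt h).$$

Choose $\zeta=Fu\alpha$, which is at least $u\alpha+3$. The point $r=(0,u\alpha\sqrt d,0,y_v)$ lies in $C_\zeta$, and the constraints for both $w_\pm$ are tight there. Moreover,

$$y'-r=\{\sqrt d/400+O(\sqrt h)\}\mathbf i_1+y_2\mathbf i_2$$

is a nonnegative combination of $w_+$ and $w_-$. Hence $r=P_{C_\zeta}(y')$. Both penalty levels are $O(\sqrt h)$, so the fitted vector $(y_0-t)\mathbf i_0+y'-r$ is within $O(\sqrt h)$ of the mean. This proves the bound for pLASSO.

#### 7.3.4 Step 4: Every LASSO fails

The norm of the LASSO residual is nondecreasing in the penalty. At $\zeta=1/4$, Step 3 gives $\|\mathbf Y'-r\|\ge\{3/400-o(1)\}\sqrt d$. The squared residual norm there is at most

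$$t^2+\|\mathbf Y'\|^2-\|\mathbf Y'-r\|^2\le\{1-8/400^2+o(1)\}d.$$

The error vector is $\varepsilon$ minus the residual. Its norm is thus at least a constant times $\sqrt d$ for all $\zeta\le1/4$. For $t\ge n/4$, the residual has norm at least $n/4$, and the same conclusion holds.

In the remaining range Step 2 applies. Suppose that the error vector has norm at most $\xi\sqrt d$, where $\xi<\min\{1/(16F),1/5200\}$. Then $|x_1|\le2\xi\sqrt d$ and $|x_2|\le\sqrt h/8$, so the constraints for $w_\pm$ are slack. Since $\mathbf Y'-r$ is within $\xi\sqrt d$ of $(\sqrt d/400)\mathbf i_1$ and $\|r\|\le2\sqrt d$, we also have $(\mathbf Y'-r)^Tr\le3\xi d$. By (A.11), the $\mathbf i_1$ coordinate of the fit equals

$$T\sqrt{h/d}\sum_w\nu_w=\frac{(\mathbf Y'-r)^Tr}{\zeta\sqrt d}\le12\xi\sqrt d.$$

This coordinate must also be at least $(1/400-\xi)\sqrt d$, a contradiction. As $d/n\to1$, the theorem follows.

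### 7.4 A Lemma

We use the notation of Section 7.2, and write $P_c$ for projection onto the line spanned by $c$.

**Lemma 1—** *Under Conditions A and B, the following hold with probability tending to one, with $C$ depending only on $\rho$.*

a. *In operator norm, $A_S^TA_S=I+o(1)$ and $G^TG/n=q^2I+o(1)$. Also,*
$$\|\Pi\varepsilon\|^2=\rho n+o(n),\quad\|A_S^T\varepsilon\|+\|A_S^TQ\varepsilon\|=o(\omega),\quad\|A_{\mathcal S^p}^T\varepsilon\|_\infty=o(\ell).$$

b. *For all $y\in\mathbb R^n$, $\|y\|\le\{1+o(1)\}R\|A_N^Ty\|_\infty$.*

c. *Let $B$ be $A$ or $QA_{(\mathcal S^p)^c}$. Then $\|x\|\le C\|Bx\|$ whenever $\|x\|_1\le qR\|x\|/2$. The same inequality holds whenever $x$ is the difference between a LASSO solution with design $B$, for any response and positive penalty, and an $s$-sparse vector.*

d. *For all $x$ supported on $S^c$, $\|P_VAx\|\le\{1+o(1)\}\|x\|_1/R+o(1)\|x\|$.*

e. *For all $c\ne0$, $\|(I-P_c)G^TP_K(Gc)\|\le C\sqrt{s\log n}\,\|P_K(Gc)\|+\|c\|$.*

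**Proof:** We use three standard facts, in which $Z$ is a $d\times M$ matrix with independent $N(0,1)$ entries.

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $z$ with probability at most $e^{-z^2/2}$.
- If $M\le d$, all singular values of $Z$ are within $\sqrt M+z$ of $\sqrt d$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001).
- For a closed set $\mathcal T$ of unit vectors and $\zeta\sim N(0,I_M)$, we have $\min_{\mathcal T}\|Zx\|\ge\sqrt{d-1}-E\sup_{\mathcal T}\zeta^Tx-z$ with probability at least $1-e^{-z^2/2}$ (Gordon, 1988).

Since $\log p=o(n)$, we may assume that every column of $A$ has norm at most 2.

(a) Given $A_{\mathcal S^p}$, the matrix $G$ is standard Gaussian in the $(n-m)$-dimensional range of $Q$. Apply the singular value bound to $G$ and to $[\varepsilon,\sqrt nA_S]$. This gives the first three statements. It also gives

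$$\|\Pi y\|^2\ge\{\rho-o(1)\}\|y\|^2,\qquad y\in U.\tag{A.12}$$

Conditioning on $\varepsilon$ or $Q\varepsilon$, and using $A_{S_1}^TQ=0$, shows that the last two quantities in (a) are $O_P(\sqrt s)$ and $O_P(\sqrt{\log n})$.

(b) Fix $0<\xi<1$. For a fixed unit vector $y$ and large $n$, independence and the lower bound for the normal tail give

$$P\{\|A_N^Ty\|_\infty\le(1-\xi)/R\}\le\exp(-p^\xi).$$

The sphere has a $(1/n)$-net of size at most $(3n)^n$, and $n\log n=o(p^\xi)$. A union bound covers the net. Passing to the whole sphere costs at most $2/n=o(1/R)$. Now let $\xi\downarrow0$ slowly.

(c) Apply Gordon's inequality with $d\ge n-m$ to the unit vectors satisfying $\|x\|_1\le qR/2$. The expected supremum is at most $(qR/2)\sqrt{2\log(2p)}$. Hence $\|Bx\|\ge q\|x\|/3$ on this cone.

The second statement follows the argument of Wojtaszczyk (2010). Write $x=\hat x-x_0$, with $x_0$ being $s$-sparse. By duality, (b) provides a vector $x'$ supported on $N$ with $Bx'=Bx$ and $\|x'\|_1\le2R\|Bx\|$. The vectors $\hat x$ and $x_0+x'$ have the same fit, so $\|\hat x\|_1\le\|x_0\|_1+\|x'\|_1$. Therefore

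$$\|x\|_1\le2\sqrt s\|x\|+2R\|Bx\|.$$

If $x$ lies outside the cone, this and $\sqrt s=o(R)$ give $\|x\|\le(5/q)\|Bx\|$.

(d) Suppose that $Z$ has $d$ rows and at most $M$ columns. For a unit vector $y$, the distance from $Z^Ty$ to the cube of half-width $\sqrt{2\log M}$ has mean at most 1, because $E(|N(0,1)|-z)_+^2\le e^{-z^2/2}$. By concentration, this distance is at most $C\sqrt{d\log n}$ throughout a $(1/n)$-net, with probability tending to one. On that event, for all $x$,

$$\|Zx\|\le(1-1/n)^{-1}\big\{\sqrt{2\log M}\,\|x\|_1+C\sqrt{d\log n}\,\|x\|\big\}.\tag{A.13}$$

The space $V$ has dimension at most $2s+2$ and is independent of $A_N$. Thus (A.13) with $M=p$ proves (d) for $x$ supported on $N$.

For $x$ supported on $\mathcal S^p\setminus S$, the vector $Ax$ lies in the range of $\Pi$, and (A.12) gives $\|P_VAx\|\le C\|P_UAx\|$. These columns are independent of $U$. Thus (A.13) with $M=n$ bounds this quantity by $o(1)\|x\|_1/R+o(1)\|x\|$. Adding the two parts proves (d).

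(e) Condition on $A_{\mathcal S^p}$ and $A_N$, which fixes $K$, and put $d=|S_2|+1\le2s$. For fixed $c$, the matrix $G(I-P_c)$ is independent of $Gc$. Given $Gc$, the left side of (e) is therefore $\|P_K(Gc)\|$ times a $\chi_{d-1}$ variable.

The set $\{1/n\le\|c\|\le n\}$ has an $n^{-3}$-net of size at most $(3n^4)^d$. By a union bound, all the corresponding $\chi$ variables are at most $5\sqrt{d\log n}$ with probability tending to one.

By (a), $G$ has operator norm at most $\sqrt n$. The operator norm of $P_c-P_{c'}$ is at most $2\|c-c'\|/\|c\|$. Moving to the nearest net point thus changes the left side of (e), and the first term on the right, by $O(n^{-2})$. This is less than $\|c\|$, so (e) holds when $1/n\le\|c\|\le n$.

If $\|c\|\le1/n$, then $Gc\in K$ and both sides are homogeneous in $c$, so the case $\|c\|=1/n$ applies. If $\|c\|\ge n$, part (b) bounds the left side by $2R\sqrt n\le\|c\|$. This completes the proof.
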